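\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\Sp}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\clm}{clm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Inner Calmness* and Calculus: Finitely Many Base Points}
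\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Benko and Mehlitz described tangents and normals to the domain of an inner calm* mapping between Euclidean spaces by unions and intersections of generalized derivatives over a whole image set. We show that finitely many points of this set suffice if the values of the mapping are unions of boundedly many convex sets or belong to a definable family. In general, a continuum of points can be necessary. We also extend the rules to arbitrary Banach spaces and replace inner calmness* by a strictly weaker assumption. For finite-dimensional parameters, this assumption characterizes validity of the rules for all restrictions of the mapping. We then derive the finite rules from calmness; for closed semialgebraic graphs, a bound on the calmness moduli is enough. Finally, we answer an open question by proving that the first-order sufficient condition for calmness and inner semicompactness imply inner calmness*.

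\section{Introduction}

Many objects of optimization arise by eliminating a variable. Images and sums of sets, marginal functions, and compositions of set-valued mappings are all of this kind. To differentiate them, one has to pass from the graph of a mapping $M$ to its domain.

Benko and Mehlitz \cite{BM} identified this passage as one of two patterns behind generalized calculus. The other one leads from the graph to an image set and relies on \emph{calmness}, see \cite{GO16,HJO,IO}. The passage to the domain relies on conditions of inner type. Limiting normals can be handled under \emph{inner semicompactness} \cite{IP,Mo}, while tangents and directional limiting normals were treated under \emph{inner calmness} and \emph{inner calmness*} in \cite{Be,BGO}. The main result \cite[Theorem~3.1]{BM} states in particular that, if $M\colon\R^m\tto\R^n$ has a closed graph and is inner calm* at $\yb$ w.r.t.\ its domain, then
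\begin{equation}\label{eq:intro}
T_{\dom M}(\yb)=\bigcup_{\xb\in M(\yb)}\dom DM(\yb,\xb),\qquad
\widehat N_{\dom M}(\yb)=\bigcap_{\xb\in M(\yb)}\widehat D^*M(\yb,\xb)(0),
\end{equation}
and the (directional) limiting normals are estimated by similar unions over $M(\yb)$. Bai and Ye \cite{BY} used inner calmness* to study value functions. In Asplund spaces, directional subdifferentials of value functions were estimated in \cite{LWY} and recently by Mao and Ye \cite{MY}, under inner semicompactness or a flatness condition. Whether the theorem above extends to infinite dimensions was left open in \cite[Remark~3.4]{BM}.

Our first goal is to strengthen this theorem. Theorem~\ref{thm:main} does so in three respects.
\begin{itemize}
\item The set $M(\yb)$ can be replaced by \emph{one finite subset}, in all four rules and for all directions, provided the values of $M$ are tame. This covers convex values and values described by boundedly many polynomials of bounded degree, however they depend on the parameter. Without tameness, no countable subset need suffice.
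\item The constant in the definition of inner calmness* may depend on the sequence under consideration. This assumption is strictly weaker, and it is optimal in the sense of Proposition~\ref{pro:necessary}.
\item The rules hold in all Banach spaces. The formula for regular normals needs no change, while the directions in the image space have to be taken from its bidual.
\end{itemize}
Once suitable base points are known, the rules follow by the lifting argument of \cite{BM}. The main work is to select finitely many of them. This is a piercing problem, related to the infinite $(p,q)$-theorems of Keller and Perles \cite{KP} and of Jung and P\'alv\"olgyi \cite[Corollaries~5 and~8]{JP}. The latter treat fixed families of compact convex sets or of semialgebraic sets of bounded complexity. Here, the sets may be unbounded, and they are enlarged by a factor for which no bound is known in advance. We give a direct argument in the convex case. Otherwise we use theorems of Rosenthal and of Bourgain, Fremlin, and Talagrand, whose connection with definability is known from model theory, see \cite{Si}.

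Our second goal is to obtain the finite rules from calmness. We show that the outer pattern, which we use as it stands, sharpens the estimate of \cite[Theorem~3.1]{BM} for mappings that are merely inner semicompact. As a consequence, semialgebraic mappings with bounded calmness moduli obey the finite rules without any assumption of inner type. This extends Benko's result on polyhedral mappings \cite[Theorem~3.4]{Be}. We also prove that the first-order sufficient condition for calmness, which originates in Gfrerer's work \cite{Gf}, yields inner calmness* of inner semicompact mappings. This question was posed in \cite[Sections~4 and~7]{BM}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the main theorem and examples showing its sharpness. Sufficient conditions are studied in Section~\ref{sec:SC}, and two calculus rules are derived in Section~\ref{sec:rules}. Section~\ref{sec:end} contains some final comments.

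\section{Preliminaries}\label{sec:prelim}

We refer to \cite{BGO,Mo,RW} for variational analysis and to \cite{vdD} for o-minimal structures.

\subsection{Tangents, Normals, and Generalized Derivatives}

Throughout, $X$ and $Y$ are real Banach spaces, $Y\times X$ carries the sum norm, and $\N=\{1,2,\dots\}$. The space $\R^n$ is Euclidean, with closed unit ball $\B$ and unit sphere $\Sp$. A sequence $(z_k)$ \emph{converges to $\bar z$ from $w$} if $z_k=\bar z+t_kw_k$ with $0<t_k\to0$ and $w_k\to w$. Every convergent sequence converges from $0$.

Let $\Omega$ be a subset of a Banach space and $\bar z\in\Omega$. The tangent cone $T_\Omega(\bar z)$ consists of all $w$ from which some sequence in $\Omega$ converges to $\bar z$. The regular normal cone is
\[
\widehat N_\Omega(\bar z):=\{z^*\mid\skalp{z^*,z-\bar z}\le o(\norm{z-\bar z})\text{ for }z\in\Omega\}.
\]
The directional limiting normal cone $N_\Omega(\bar z;w)$ consists of the weak* limits of sequences $z_k^*\in\widehat N_\Omega(z_k)$, where $(z_k)\subset\Omega$ converges to $\bar z$ from $w$. The limiting normal cone is $N_\Omega(\bar z):=N_\Omega(\bar z;0)$.

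For $M\colon Y\tto X$ and $(\yb,\xb)\in\gph M$, we set
\begin{align*}
DM(\yb,\xb)(v)&:=\{u\mid(v,u)\in T_{\gph M}(\yb,\xb)\},\\
\widehat D^*M(\yb,\xb)(x^*)&:=\{y^*\mid(y^*,-x^*)\in\widehat N_{\gph M}(\yb,\xb)\}.
\end{align*}
We write $y^*\in D^*M((\yb,\xb);(v,u))(x^*)$ if $y^*$ is the weak* limit of a sequence
\[
y_k^*\in\widehat D^*M(\yb+t_kv_k,\xb+t_ku_k)(x_k^*)
\]
with $0<t_k\to0$ and $(v_k,u_k,x_k^*)\to(v,u,x^*)$ in norm. The choice $(v,u)=(0,0)$ gives the mixed limiting coderivative $D^*M(\yb,\xb)$.

In the definitions of $DM$ and of the directional coderivative, one can replace $u_k\to u$ by the requirement that $(u_k)$ is bounded and has the weak* cluster point $u\in X^{**}$. We denote the resulting objects by $D_wM$ and $D^*_wM$. For reflexive $X$, this means weak convergence of a subsequence. For $\dim X<\infty$, the subscript $w$ can be dropped. If both spaces are finite-dimensional, all notions agree with those of \cite{BM}.

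\subsection{Stability Notions of Inner Type}

We call $M$ \emph{closed at} $\yb\in\dom M$ if $y_k\to\yb$, $x_k\to x$, and $x_k\in M(y_k)$ imply $x\in M(\yb)$. This is assumed from now on. All inner properties are understood w.r.t.\ $\dom M$. We set
\[
\rho_y(x):=\frac{\dist(x,M(y))}{\norm{y-\yb}}\qquad\text{for }y\in\dom M\setminus\{\yb\},\ x\in X.
\]
Given $v\in Y$, a \emph{$v$-sequence} is a sequence in $\dom M\setminus\{\yb\}$ converging to $\yb$ from $v$. Equivalently, it lies eventually in each of the sets
\[
V_j:=\Big\{y\in\dom M\ \Big|\ 0<\norm{y-\yb}\le\tfrac1j,\ \ \Big\|\norm v\tfrac{y-\yb}{\norm{y-\yb}}-v\Big\|\le\tfrac1j\Big\},\qquad j\in\N.
\]

\begin{definition}
Let $\kappa\in(0,\infty]$. A nonempty set $A\subset M(\yb)$ is a \emph{$\kappa$-base in direction $v$} if every $v$-sequence $(y_k)$ admits a point $\xb\in A$ with $\liminf_k\rho_{y_k}(\xb)<\kappa$.
\begin{itemize}
\item[(i)] $M$ is \emph{inner calm*} at $\yb$ in direction $v$ if $M(\yb)$ is a $\kappa$-base in direction $v$ for some $\kappa<\infty$. The infimum $\bar\kappa_v$ of these $\kappa$ is the \emph{modulus}.
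\item[(ii)] $M$ is \emph{inner calm* in the nonuniform sense} at $\yb$ in direction $v$ if $M(\yb)$ is an $\infty$-base in direction $v$.
\end{itemize}
For $v=0$, we omit the direction and write $\bar\kappa:=\bar\kappa_0$.
\end{definition}

Item (i) restates the definition in \cite{Be,BM}. A $\kappa$-base in direction $0$ is a $\kappa$-base in every direction.

Recall that $M$ is \emph{inner semicompact} at $\yb$ (in direction $v$) if, whenever $(y_k)\subset\dom M$ converges to $\yb$ (from $v$), suitable points $x_k\in M(y_k)$ converge along a subsequence. It is \emph{inner calm* in the fuzzy sense} if each $v\in T_{\dom M}(\yb)\setminus\{0\}$ admits some $v$-sequence and some $\xb$ with $\sup_k\rho_{y_k}(\xb)<\infty$.

\begin{definition}\label{def:tame}
We call $M$ \emph{tame} at $\yb$ if one of the following conditions holds.
\begin{itemize}
\item[(a)] $M(\yb)$ lies in a finite-dimensional subspace, and there is $N\in\N$ such that $M(y)$ is a union of at most $N$ convex sets for all $y\ne\yb$ near $\yb$.
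\item[(b)] $X=\R^n$, and the sets $M(y)$ for $y\ne\yb$ near $\yb$ belong to one family which is definable in an o-minimal expansion of the real field.
\item[(c)] $M(\yb)$ is separable, and every $0$-sequence has a subsequence along which $\rho_{y_k}$ converges pointwise on $M(\yb)$, with limits in $[0,\infty]$.
\end{itemize}
\end{definition}

Conditions (a) and (b) concern the shape of the values and not their dependence on $y$. By a diagonal argument, (c) holds whenever $M(\yb)$ is countable.

We need two classical facts, see \cite{Ro74} for (i) and \cite{Ro77}, \cite[Theorem~3F]{BFT} for (ii). A summary is given in \cite[Section~1]{Si}.

\begin{lemma}\label{lem:BFT}
Let $\mathcal F$ be a set of continuous functions from a Polish space $Z$ to $[0,1]$.
\begin{itemize}
\item[(i)] If a sequence in $\mathcal F$ has no pointwise convergent subsequence, then there are $\alpha<\beta$ and a subsequence $(f_k)$ such that, for all disjoint finite $I,J\subset\N$, some $z\in Z$ satisfies $f_k(z)\le\alpha$ for $k\in I$ and $f_k(z)\ge\beta$ for $k\in J$.
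\item[(ii)] If every sequence in $\mathcal F$ has a pointwise convergent subsequence, then every function in the pointwise closure of $\mathcal F$ is the pointwise limit of a sequence in $\mathcal F$.
\end{itemize}
\end{lemma}

\section{On the Inner Pattern in Calculus}\label{sec:main}

We start with the main result. Given $\kappa\in(0,\infty]$, we abbreviate
\[
U(\xb,v):=\{u\in D_wM(\yb,\xb)(v)\mid\norm u\le\kappa\norm v\},\qquad\text{where }\infty\cdot0:=0.
\]

\begin{theorem}\label{thm:main}
Let $M\colon Y\tto X$ be closed at $\yb\in\dom M$ and inner calm* at $\yb$ in the nonuniform sense. Then the assertions below hold with $A:=M(\yb)$ and $\kappa:=\infty$. If $M$ is tame at $\yb$, then $\bar\kappa<\infty$ and, for each $\kappa>\bar\kappa$, they hold with a single finite set $A\subset M(\yb)$.
\begin{itemize}
\item[$\mathbf T$] \textup{Tangents:}
\[
T_{\dom M}(\yb)=\bigcup_{\xb\in A}\dom D_wM(\yb,\xb)=\bigcup_{\xb\in A}\{v\mid U(\xb,v)\ne\varnothing\}.
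\]
\item[$\widehat{\mathbf N}$] \textup{Regular normals:}
\[
\widehat N_{\dom M}(\yb)=\bigcap_{\xb\in A}\widehat D^*M(\yb,\xb)(0).
\]
\item[$\mathbf N$] \textup{Limiting normals:}
\[
N_{\dom M}(\yb)\subset\bigcup_{\xb\in A}D^*M(\yb,\xb)(0).
\]
\item[$\mathbf{dN}$] \textup{Directional limiting normals:} For each $v\in Y$,
\[
N_{\dom M}(\yb;v)\subset\bigcup_{\xb\in A}\ \bigcup_{u\in U(\xb,v)}D_w^*M((\yb,\xb);(v,u))(0).
\]
\end{itemize}
If nonuniform inner calmness* is assumed only in a direction $v$, then the claims about $\mathbf{dN}$ hold for this $v$, with $\bar\kappa_v$ in place of $\bar\kappa$.
\end{theorem}

\begin{proof}
We prove the four assertions for every $\kappa$-base $A$, and $\mathbf{dN}$ for every $\kappa$-base in direction $v$. The claims about tame mappings then follow from Theorem~\ref{thm:finite} below.

Let $y_k=\yb+t_kv_k\in\dom M$ with $0<t_k\to0$ and $v_k\to v$. Along a subsequence, there are $\xb\in A$, $c\in[0,\kappa)$, and points $x_k$ with
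\begin{equation}\label{eq:lift}
x_k\in M(y_k),\qquad\norm{x_k-\xb}\le c\norm{y_k-\yb}.
\end{equation}
Indeed, if $y_k=\yb$ infinitely often, take any $\xb\in A$ and $x_k:=\xb$. Otherwise use the definition of a base. The vectors $u_k:=(x_k-\xb)/t_k$ satisfy $\norm{u_k}\le c\norm{v_k}$. By the Banach--Alaoglu theorem, they have a weak* cluster point $u\in X^{**}$, and $u\in U(\xb,v)$.

Thus every tangent belongs to the last set in $\mathbf T$. Since $\dom D_wM(\yb,\xb)\subset T_{\dom M}(\yb)$ holds by definition, $\mathbf T$ follows.

Next, the definition of regular normals gives
\begin{equation}\label{eq:regular}
\widehat N_{\dom M}(y)\subset\widehat D^*M(y,x)(0)\qquad\forall(y,x)\in\gph M,
\end{equation}
and hence the inclusion $\subset$ in $\widehat{\mathbf N}$. If $y^*\notin\widehat N_{\dom M}(\yb)$, there are $\varepsilon>0$ and a $0$-sequence with $\skalp{y^*,y_k-\yb}\ge\varepsilon\norm{y_k-\yb}$. Lifting it by \eqref{eq:lift}, we obtain $(y_k,x_k)\to(\yb,\xb)$ and
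\[
\skalp{y^*,y_k-\yb}\ge\frac\varepsilon{1+c}\big(\norm{y_k-\yb}+\norm{x_k-\xb}\big)>0.
\]
Hence $y^*\notin\widehat D^*M(\yb,\xb)(0)$, which proves $\widehat{\mathbf N}$.

Finally, let $y^*$ be the weak* limit of $y_k^*\in\widehat N_{\dom M}(y_k)$, where $(y_k)$ converges to $\yb$ from $v$. Choose $\xb$, $(x_k)$, and $u$ as above. By \eqref{eq:regular}, we have $y_k^*\in\widehat D^*M(y_k,x_k)(0)$. So $y^*$ belongs to both $D^*_wM((\yb,\xb);(v,u))(0)$ and $D^*M(\yb,\xb)(0)$. This proves $\mathbf{dN}$ and $\mathbf N$.
\end{proof}

The parts of \cite[Theorem~3.1]{BM} which use other assumptions for $\mathbf T$, $\widehat{\mathbf N}$, and $\mathbf N$ extend by the same proof, with $A=M(\yb)$ and $\kappa=\infty$. For $\mathbf N$, we only used $x_k\to\xb$, so inner semicompactness suffices. For $\mathbf T$, one lifted sequence per tangent is enough, so fuzzy inner calmness* suffices. The same is true for $\widehat{\mathbf N}$ if $\dim Y<\infty$, since regular normals are then polar to tangents. Moreover, \eqref{eq:regular} holds for $\varepsilon$-normals, so the limiting objects may also be defined through these, as in \cite{Mo}.

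We now turn to the selection of finitely many base points.

\begin{theorem}\label{thm:finite}
Let $M\colon Y\tto X$ be closed and tame at $\yb\in\dom M$, and let $v\in Y$. The following are equivalent.
\begin{itemize}
\item[(i)] $M$ is inner calm* at $\yb$ in direction $v$ in the nonuniform sense.
\item[(ii)] $M$ is inner calm* at $\yb$ in direction $v$.
\item[(iii)] There are a nonempty finite set $F\subset M(\yb)$, $j\in\N$, and $\kappa\in[0,\infty)$ such that
\begin{equation}\label{eq:finite}
\min_{\xb\in F}\dist(\xb,M(y))\le\kappa\norm{y-\yb}\qquad\forall y\in V_j.
\end{equation}
\end{itemize}
In this case, $\bar\kappa_v$ is the infimum of the constants $\kappa$ which can occur in (iii).
\end{theorem}

\begin{proof}
Denote this infimum by $\hat\kappa\in[0,\infty]$. By the pigeonhole principle, \eqref{eq:finite} makes $F$ a $\kappa'$-base in direction $v$ for every $\kappa'>\kappa$. Hence (iii)$\Rightarrow$(ii)$\Rightarrow$(i) and $\bar\kappa_v\le\hat\kappa$. We may therefore assume $\hat\kappa>0$. It suffices to construct a $v$-sequence with
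\begin{equation}\label{eq:bad}
\liminf_{k\to\infty}\rho_{y_k}(x)\ge\hat\kappa\qquad\forall x\in M(\yb).
\end{equation}
Indeed, (i) then forces $\hat\kappa<\infty$, and $\bar\kappa_v\ge\hat\kappa$ follows as well.

For nonempty finite $F\subset M(\yb)$, $j\in\N$, and $a\in[0,\hat\kappa)$, the set
\[
\{y\in V_j\mid\rho_y(x)>a\ \ \forall x\in F\}
\]
is nonempty by definition of $\hat\kappa$. The intersection of two such sets contains a third. Hence all of them belong to some ultrafilter $\U$ on $V_1$. In particular, $V_j\in\U$ for all $j$, and
\begin{equation}\label{eq:ultra}
\{y\in V_1\mid\rho_y(x)>a\}\in\U\qquad\forall x\in X,\ \forall a\in[0,\hat\kappa).
\end{equation}
For $x\in M(\yb)$, this holds by construction. For $x\notin M(\yb)$, closedness at $\yb$ gives $\rho_y(x)\to\infty$ as $y\to\yb$. We have to replace $\U$ by a sequence, and we treat the three cases of Definition~\ref{def:tame} in turn.

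\emph{Case (a).} Let $L_0\supset M(\yb)$ be a finite-dimensional subspace. Choose $j_0$ such that, for $y\in V_{j_0}$, we can write $M(y)=M^1(y)\cup\dots\cup M^N(y)$ with nonempty convex sets $M^i(y)$. Fix $a\in[0,\hat\kappa)$ and $i\le N$, and consider the convex sets
\[
K_y:=\{x\in L_0\mid\dist(x,M^i(y))\le a\norm{y-\yb}\}.
\]
Call $Q\subset L_0$ \emph{avoided} if $\{y\in V_{j_0}\mid K_y\cap Q=\varnothing\}\in\U$. By \eqref{eq:ultra}, singletons are avoided.

We claim that every affine subspace $L\subset L_0$ is a countable union of avoided sets. We use induction on $d:=\dim L$, the case $d=0$ being clear. Let $E$ be the set of points of $L$ which have no avoided neighborhood in $L$. By the Lindel\"of property, countably many avoided sets cover $L\setminus E$. By the induction hypothesis, it remains to show that $E$ does not affinely span $L$.

Suppose that $e_0,\dots,e_d\in E$ are affinely independent, and let $b$ be their barycenter. Barycentric coordinates depend continuously on the vertices. Thus there are neighborhoods $O_l$ of $e_l$ in $L$ such that $b\in\operatorname{conv}\{p_0,\dots,p_d\}$ whenever $p_l\in O_l$ for all $l$. No $O_l$ is avoided and $\U$ is an ultrafilter, so the set of those $y$ for which $K_y$ meets every $O_l$ belongs to $\U$. For these $y$, convexity gives $b\in K_y$. This is impossible because $\{b\}$ is avoided, and the claim follows.

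Apply the claim to $L_0$ for $i=1,\dots,N$ and take the common refinement of the $N$ covers. This covers $L_0$ by countably many sets $Q$ satisfying
\[
\{y\in V_{j_0}\mid\rho_y(x)>a\ \ \forall x\in Q\}\in\U.
\]
Letting $a$ run through the rationals in $[0,\hat\kappa)$, we obtain in this way countably many members $W_1,W_2,\dots$ of $\U$. Choose $y_k\in V_k\cap W_1\cap\dots\cap W_k$. This is a $v$-sequence. For each $x\in L_0$ and each rational $a\in[0,\hat\kappa)$, we have $\rho_{y_k}(x)>a$ for all large $k$. Hence \eqref{eq:bad} holds.

\emph{Case (c).} The set $M(\yb)$ is closed and separable. Adding an isolated point $\omega$, we obtain a Polish space $Z$. For $y\in V_1$, define a continuous function $f_y\colon Z\to[0,1]$ by
\[
f_y(x):=\frac{\rho_y(x)}{1+\rho_y(x)}\quad(x\in M(\yb)),\qquad f_y(\omega):=\frac1{\max\{j\mid y\in V_j\}}.
\]
Every sequence $(f_{y_k})$ has a pointwise convergent subsequence. If $\yb$ is a cluster point of $(y_k)$, this follows from (c). Otherwise the functions have a common Lipschitz constant on $M(\yb)$, and we diagonalize over a countable dense subset.

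The pointwise limit $f$ of $f_y$ along $\U$ lies in the pointwise closure of $\{f_y\mid y\in V_1\}$. By Lemma~\ref{lem:BFT}(ii), it is the pointwise limit of a sequence $(f_{y_k})$. Since $f(\omega)=0$, $(y_k)$ is a $v$-sequence. By \eqref{eq:ultra}, we have $f\ge a/(1+a)$ on $M(\yb)$ for every $a\in[0,\hat\kappa)$. This is \eqref{eq:bad}.

\emph{Case (b).} We show that (c) holds. If $(S_p)$ is the given definable family, then the sets $\{x\mid\dist(x,S_p)\le r\}$ form a definable family with parameters $(p,r)$. By the Vapnik--Chervonenkis property \cite[Chapter~5]{vdD}, there is $d\in\N$ such that, for any $d$ of these sets, one of the $2^d$ intersections of the sets or their complements is empty. For $y$ near $\yb$, all sublevel sets of $\rho_y$ belong to this family. Hence, for a $0$-sequence $(y_k)$, the functions $f_{y_k}$ restricted to $M(\yb)$ have no subsequence as in Lemma~\ref{lem:BFT}(i). They therefore have a pointwise convergent subsequence.
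\end{proof}

Fuzzy inner calmness* characterizes the tangent rule for a single mapping, see \cite[Theorem~4.1]{BM}. Our assumption characterizes the rules if they are to survive constraints on the parameter. For a closed set $\Omega\ni\yb$, let $M_\Omega$ be the mapping with graph $\gph M\cap(\Omega\times X)$.

\begin{proposition}\label{pro:necessary}
Let $\dim Y<\infty$ and let $M$ be closed at $\yb\in\dom M$. Fix one of the assertions $\mathbf T$, $\widehat{\mathbf N}$, $\mathbf{dN}$ with $A=M(\yb)$ and $\kappa=\infty$. It holds for all $M_\Omega$ if and only if $M$ is inner calm* at $\yb$ in the nonuniform sense.
\end{proposition}

\begin{proof}
The property passes from $M$ to $M_\Omega$, so it is sufficient. If it fails, there is a $0$-sequence with $\rho_{y_k}(\xb)\to\infty$ for all $\xb\in M(\yb)$. Passing to a subsequence, we may assume that it is a $v$-sequence with $\norm v=1$. Set $\Omega:=\{\yb,y_1,y_2,\dots\}=\dom M_\Omega$. For each $\xb\in M(\yb)$, we have $\norm{y-\yb}=o(\norm{x-\xb})$ as $(y,x)\to(\yb,\xb)$ in $\gph M_\Omega$. Consequently,
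\[
\dom D_wM_\Omega(\yb,\xb)=\{0\},\qquad\widehat D^*M_\Omega(\yb,\xb)(0)=Y^*.
\]
But $v\in T_\Omega(\yb)$, $\widehat N_\Omega(\yb)\ne Y^*$, and $0\in N_\Omega(\yb;v)$. Thus all three assertions fail.
\end{proof}

Without tameness, both (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:finite} can fail. In the following examples, the graph is compact and $M(y)$ is finite for $y\ne\yb:=0$. In particular, the bound $N$ in Definition~\ref{def:tame}(a) cannot be omitted.

\begin{example}\label{ex:ramsey}
Let $\mathcal A$ be a family of subsets of $\N$ which contains the singletons and which contains a set exactly if it contains all its finite subsets. Put $w_k:=1/(2k)!$, $t_k:=1/(2k+1)!$, and
\[
x_I:=\sum_{k\in I}w_k,\qquad C:=\{x_I\mid I\in\mathcal A\},\qquad C_k:=\{x_I\mid I\in\mathcal A,\ \max I=k\}.
\]
Since $\mathcal A$ is closed in $\{0,1\}^\N$, the set $C\subset[0,1]$ is compact. From $\sum_{l>k}w_l\le2w_{k+1}\le w_k/2$ we obtain, for $I\in\mathcal A$,
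\begin{equation}\label{eq:code}
\dist(x_I,C_k)\le t_k/k\quad\text{if }k\in I,\qquad\dist(x_I,C_k)\ge kt_k\quad\text{if }k\notin I.
\end{equation}
For the first estimate, truncate $I$ at $k$. For the second, note that $|x_I-x_J|\ge w_l/2$ if $l$ is the first index at which $I$ and $J$ differ. Values of $M$ which are not specified below are empty.

(i) \emph{The nonuniform property is strictly weaker.} Choose $r_k\in\{1,\dots,k\}$ such that every positive integer occurs infinitely often. Let $I\in\mathcal A$ if $r_l\ge k$ for all $k<l$ in $I$. Define $M\colon\R\tto\R$ by
\[
M(0):=C\cup\{2\},\qquad M(t_k):=C_k\cup\{2+r_kt_k\}.
\]
Every infinite set of indices has an infinite subset $I$ such that either $r_k$ is constant on $I$ or $I\in\mathcal A$. In the first case, $\rho_{t_k}(2)$ is bounded on $I$, and in the second, $\rho_{t_k}(x_I)$ is. Hence $M$ is inner calm* in the nonuniform sense. On the other hand, each $I\in\mathcal A$ meets $\{k\mid r_k=j\}$ in a finite set. Along these indices, $\rho_{t_k}\to\infty$ on $C$ and $\rho_{t_k}(2)=j$. As $j$ is arbitrary, $M$ is not inner calm*.

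(ii) \emph{A continuum of base points may be needed.} Let $(q_k)$ be dense in $[0,1]$, and let $I\in\mathcal A$ if $(q_k)_{k\in I}$ is monotone. With $e(q):=(\cos q,\sin q,1)/\sqrt2$, define $M\colon\R^3\tto\R$ by
\[
M(0):=C,\qquad M(t_ke(q_k)):=C_k.
\]
Every real sequence has a monotone subsequence, so \eqref{eq:code} shows that $M$ is inner calm* with modulus $0$. It also shows that the tangents $(v,u)$ to $\gph M$ at $(0,x_I)$ with $v\ne0$ are the positive multiples of $(e(\lim_{k\in I}q_k),0)$ if $I$ is infinite, and that there are none if $I$ is finite. However,
\[
T_{\dom M}(0)=\bigcup_{q\in[0,1]}\R_+e(q).
\]
Thus $\mathbf T$ and $\mathbf{dN}$ require a set $A$ of the cardinality of the continuum. The polar of this cone is not polyhedral, so $\widehat{\mathbf N}$ fails for every finite $A$ as well.
\end{example}

We close the section by showing that our treatment of infinite dimensions cannot be improved in general.

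\begin{remark}
(i) Let $(e_k)\subset X$ be bounded, and let $M\colon\R\tto X$ have the graph $\{(0,0)\}\cup\{(1/k,e_k/k)\mid k\in\N\}$. Then $M$ is closed, tame, and inner calm* at $0$, and $1\in T_{\dom M}(0)$. The sets $DM(0,0)(1)$ and $D_wM(0,0)(1)$ consist of the norm and weak* cluster points of $(e_k)$, respectively. Hence the subscript $w$ can always be dropped in $\mathbf T$ and $\mathbf{dN}$ if and only if $\dim X<\infty$. By the Eberlein--\v Smulian theorem, $u$ can always be taken from $X$ if and only if $X$ is reflexive.

(ii) Let $\dim Y=\infty$ and $y^*\ne0$. Choose a bounded sequence $(z_k)$ without convergent subsequences such that $\skalp{y^*,z_k}=1$. Let $M\colon Y\tto\R$ have the graph $\{(0,0)\}\cup\{(z_k/k,k^{-1/2})\mid k\in\N\}$. Then $T_{\dom M}(0)=\{0\}$, so $M$ is inner calm* in the fuzzy sense. But $\widehat D^*M(0,0)(0)=Y^*$ and $y^*\notin\widehat N_{\dom M}(0)$. Thus the fuzzy property always suffices for $\widehat{\mathbf N}$ if and only if $\dim Y<\infty$.
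\end{remark}

\section{Sufficient Conditions for Finite Bases}\label{sec:SC}

In this section, $M\colon\R^m\tto\R^n$ has a graph which is locally closed around each point of $\{\yb\}\times\R^n$, where $\yb\in\dom M$. Tameness is not assumed. We look for conditions implying \eqref{eq:finite}. For $v=0$, this estimate yields inner calmness* and all four assertions of Theorem~\ref{thm:main} with $A=F$ and any larger constant $\kappa$.

The calmness modulus $\clm M(y,x)\in[0,\infty]$ is the infimum of all $\kappa>0$ for which there is a neighborhood $O$ of $x$ with $M(y')\cap O\subset M(y)+\kappa\norm{y'-y}\B$ for all $y'$ near $y$. We use the outer pattern in the following form, see \cite[Proposition~4.1]{GO16} and \cite[Theorem~3.2]{BM}. If $\gph M$ is locally closed around $(y,x)$ and $\clm M(y,x)<\kappa<\infty$, then
\begin{equation}\label{eq:outer}
-x^*\in N_{M(y)}(x)\quad\Longrightarrow\quad\exists\,y^*\in D^*M(y,x)(x^*)\colon\ \norm{y^*}\le\kappa\norm{x^*}.
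\end{equation}
By a diagonal argument, the directional coderivative does not change if the regular coderivatives in its definition are replaced by limiting ones. Following \cite{GO21}, $M$ is \emph{semismooth*} at $(\yb,\xb)$ if
\begin{equation}\label{eq:ss}
\skalp{y^*,v}=\skalp{x^*,u}\qquad\text{whenever }y^*\in D^*M((\yb,\xb);(v,u))(x^*).
\end{equation}
This property was used to verify isolated calmness in \cite{GO22}. Here, the points of $M(\yb)$ need not be isolated. We connect the two patterns by lifting to nearest points.

\begin{lemma}\label{lem:nearest}
Let $(y_k,x_k)\in\gph M$ converge to $(\yb,\xb)$ from $(v,u)$. Suppose that $x_k$ is a point of $M(y_k)$ nearest to $\xb$ and that $\clm M(y_k,x_k)<\kappa<\infty$ for all $k$. Then there is $y^*\in D^*M((\yb,\xb);(v,u))(u)$ with $\norm{y^*}\le\kappa\norm u$.
\end{lemma}

\begin{proof}
Write $(y_k,x_k)=(\yb,\xb)+t_k(v_k,u_k)$ with $(v_k,u_k)\to(v,u)$. Since $x_k$ is nearest to $\xb$, we have $-u_k\in\widehat N_{M(y_k)}(x_k)$. For large $k$, \eqref{eq:outer} gives $y_k^*\in D^*M(y_k,x_k)(u_k)$ with $\norm{y_k^*}\le\kappa\norm{u_k}$. Any cluster point of $(y_k^*)$ has the required properties.
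\end{proof}

\begin{definition}
Let $\xb\in M(\yb)$. A direction $u\in DM(\yb,\xb)(0)\cap\Sp$ is \emph{critical} if
\begin{itemize}
\item $D^*M((\yb,\xb);(0,u))(u)\ne\varnothing$, or
\item $\clm M(y_k,x_k)\to\infty$ for some points $(y_k,x_k)\in\gph M$ with $y_k\ne\yb$ which converge to $(\yb,\xb)$ from $(0,u)$.
\end{itemize}
We denote the set of critical directions by $\mathcal K(\xb)$.
\end{definition}

In \cite[Theorem~3.1]{BM}, the second union in the following estimate runs over all of $DM(\yb,\xb)(0)\cap\Sp$.

\begin{theorem}\label{thm:critical}
Let $M$ be inner semicompact at $\yb$ in direction $v$.
\begin{itemize}
\item[(i)] We have
\begin{align*}
N_{\dom M}(\yb;v)\subset\bigcup_{\xb\in M(\yb)}\Bigg[&\bigcup_{u\in DM(\yb,\xb)(v)}D^*M((\yb,\xb);(v,u))(0)\\
&\cup\bigcup_{u\in\mathcal K(\xb)}D^*M((\yb,\xb);(0,u))(0)\Bigg].
\end{align*}
\item[(ii)] If $\mathcal K(\xb)=\varnothing$ for all $\xb\in M(\yb)$, then \eqref{eq:finite} holds for some finite $F\subset M(\yb)$, $j\in\N$, and $\kappa<\infty$.
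\item[(iii)] Suppose that, for each $\xb\in M(\yb)$, $M$ is semismooth* at $(\yb,\xb)$ and
\[
\gamma(\xb):=\limsup_{\substack{(y,x)\to(\yb,\xb)\\ x\in M(y),\ y\ne\yb}}\clm M(y,x)<\infty,
\]
where the upper limit over the empty set is $0$. Then (ii) applies, and every $\kappa>\sup_{\xb\in M(\yb)}\gamma(\xb)$ can be used in \eqref{eq:finite}.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with an observation. Let $(y_k)$ be a $0$-sequence and $\xb\in M(\yb)$, and suppose that
\begin{equation}\label{eq:vertical}
d_k:=\dist(\xb,M(y_k))\to0,\qquad\rho_{y_k}(\xb)\to\infty.
\end{equation}
By local closedness, points $x_k\in M(y_k)$ nearest to $\xb$ exist for large $k$. Along a subsequence, $(x_k-\xb)/d_k\to u\in\Sp$, so $(y_k,x_k)$ converges to $(\yb,\xb)$ from $(0,u)$. Either the moduli $\clm M(y_k,x_k)$ tend to infinity along a subsequence, or Lemma~\ref{lem:nearest} applies to a tail. In both cases, $u\in\mathcal K(\xb)$.

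To prove (i), let $y_k^*\in\widehat N_{\dom M}(y_k)$ converge to $y^*$, where $y_k=\yb+t_kv_k$, $0<t_k\to0$, and $v_k\to v$. By inner semicompactness, there is $\xb\in M(\yb)$ with $d_k\to0$ along a subsequence. Let $x_k\in M(y_k)$ be nearest to $\xb$. Then $y_k^*\in\widehat D^*M(y_k,x_k)(0)$ by \eqref{eq:regular}. If $(d_k/t_k)$ has a bounded subsequence, then $((x_k-\xb)/t_k)$ has a cluster point $u$, and $y^*$ lies in the first union. Otherwise $d_k/t_k\to\infty$, so $y_k\ne\yb$ for large $k$ and \eqref{eq:vertical} holds. By the observation, $y^*$ lies in the second union.

In the setting of (ii), the observation rules out \eqref{eq:vertical}. Hence each $\xb\in M(\yb)$ admits $\delta(\xb)>0$ and $c(\xb)<\infty$ such that
\begin{equation}\label{eq:local}
0<\norm{y-\yb}<\delta(\xb),\quad\dist(\xb,M(y))<\delta(\xb)\quad\Longrightarrow\quad\rho_y(\xb)\le c(\xb).
\end{equation}
By inner semicompactness, there are $R>0$ and $j\in\N$ such that $M(y)$ meets $R\B$ for all $y\in V_j\cup\{\yb\}$. Choose a finite set $F\subset M(\yb)$ such that the open balls with centers $\xb\in F$ and radii $\delta(\xb)$ cover the compact set $M(\yb)\cap R\B$. By closedness at $\yb$, they also cover $M(y)\cap R\B$ for $y$ near $\yb$. After increasing $j$, \eqref{eq:local} gives \eqref{eq:finite} with $\kappa:=\max_{\xb\in F}c(\xb)$.

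In the setting of (iii), the first type of criticality would give $0=\norm u^2$ by \eqref{eq:ss}, and the second type is excluded by $\gamma(\xb)<\infty$. So (ii) applies. It remains to show that \eqref{eq:local} holds with any $c(\xb)=\kappa>\gamma(\xb)$ after decreasing $\delta(\xb)$.

If not, there is a $0$-sequence with $d_k\to0$ and $\rho_{y_k}(\xb)>\kappa$. By \eqref{eq:local}, these quotients are bounded. Along a subsequence, the pairs $(y_k,x_k)$ with nearest points $x_k$ thus converge from some $(v',u)$ with $\norm{v'}=1$ and $\norm u\ge\kappa$. Take $\kappa'\in(\gamma(\xb),\kappa)$. Lemma~\ref{lem:nearest} and \eqref{eq:ss} give $y^*$ with
\[
\norm u^2=\skalp{y^*,v'}\le\kappa'\norm u,
\]
a contradiction.
\end{proof}

For semialgebraic mappings, even inner semicompactness follows from calmness.

\begin{corollary}\label{cor:sa}
Let $\gph M$ be closed and semialgebraic. Suppose that $\clm M(y,x)\le\gamma<\infty$ for all $(y,x)\in\gph M$ with $y\ne\yb$ near $\yb$. Then, for each $\kappa>\gamma$, the four assertions of Theorem~\ref{thm:main} hold with a finite set $A$.
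\end{corollary}

\begin{proof}
Closed subanalytic sets are semismooth*, see \cite[Theorem~2]{Jo} and \cite[Section~2]{GO22}. By Theorem~\ref{thm:critical}(iii), it thus suffices to prove inner semicompactness.

Suppose that it fails. Curve selection gives a semialgebraic curve $y(t)\in\dom M\setminus\{\yb\}$, $t\in(0,\varepsilon]$, with $y(t)\to\yb$ and $g(t):=\dist(0,M(y(t)))\to\infty$ as $t\downarrow0$. Choose $x(t)\in M(y(t))$ semialgebraically with $\norm{x(t)}=g(t)$. After decreasing $\varepsilon$, the functions $y$, $x$, $g$ are continuously differentiable and the components of $y$ are monotone. In particular, $y$ has finite length. Calmness at $(y(t),x(t))$ gives, for $s$ near $t$,
\[
g(t)\le\norm{x(s)}+\dist(x(s),M(y(t)))\le g(s)+(\gamma+1)\norm{y(s)-y(t)}.
\]
Letting $s\downarrow t$, we find $-g'(t)\le(\gamma+1)\norm{y'(t)}$. Integration shows that $g$ is bounded, a contradiction.
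\end{proof}

Polyhedral mappings have a uniform calmness constant \cite[Proposition~1]{Rob}, so this argument recovers their inner calmness* \cite[Theorem~3.4]{Be}. Calmness without a bound on the moduli is not enough. The mapping given by $M(0):=[0,1]$ and $M(y):=\{\sqrt y\}$ for $0<y\le1$ is calm at each point of its graph, but it violates $\mathbf T$ at $0$.

We finally consider the \emph{first-order sufficient condition for calmness} at $(\yb,\xb)$,
\begin{equation}\label{eq:FOSC}\tag{FOSCclm}
D^*M((\yb,\xb);(0,u))(0)=\{0\}\qquad\forall u\in DM(\yb,\xb)(0)\setminus\{0\}.
\end{equation}
It implies calmness at $(\yb,\xb)$, see \cite[Lemma~4.7]{BM}. Under the assumptions of the next theorem, \cite[Corollary~4.9]{BM} gives inner calmness* in the fuzzy sense.

\begin{theorem}\label{thm:FOSC}
Let $M$ be inner semicompact at $\yb$, and let \eqref{eq:FOSC} hold at $(\yb,\xb)$ for each $\xb\in M(\yb)$. Then $M$ is inner calm* at $\yb$, and the four assertions of Theorem~\ref{thm:main} hold with a finite set $A$ and some $\kappa<\infty$.
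\end{theorem}

\begin{proof}
We verify \eqref{eq:finite} for $v=0$. Suppose first that some $\xb\in M(\yb)$ is not isolated in $M(\yb)$. Then points $x_k\in M(\yb)$ converge to $\xb$ from some $u\in\Sp$, and $u\in DM(\yb,\xb)(0)$. If each cone $D^*M(\yb,x_k)(0)$ contained a unit vector, then so would $D^*M((\yb,\xb);(0,u))(0)$, contrary to \eqref{eq:FOSC}. Hence $D^*M(\yb,x_k)(0)=\{0\}$ for some $k$. By the Mordukhovich criterion \cite[Theorem~9.40]{RW}, $M$ has the Aubin property at $(\yb,x_k)$. This gives \eqref{eq:finite} with $F:=\{x_k\}$.

Suppose now that every $\xb\in M(\yb)$ is isolated. Calmness at $(\yb,\xb)$ then gives a constant $c$ with $\norm{x-\xb}\le c\norm{y-\yb}$ for all $(y,x)\in\gph M$ near $(\yb,\xb)$. Thus $DM(\yb,\xb)(0)=\{0\}$ and $\mathcal K(\xb)=\varnothing$, and Theorem~\ref{thm:critical}(ii) applies.
\end{proof}

The change of base point in this proof is unavoidable. Let $s_k:=1/k!$, and let $\gph M\subset\R^2$ consist of the origin and the segments $[-s_k,s_k]\times\{s_k\}$. Points of the graph which approach the origin from $(0,1)$ eventually lie in the relative interiors of the segments, so \eqref{eq:FOSC} holds at $(0,0)$. Moreover, $\dist(0,M(y))\to0$ as $y\to0$. Nevertheless, $\rho_y(0)=(k+1)/2$ for $y=2s_{k+1}$. Hence \eqref{eq:FOSC} and inner semicontinuity at a point do not imply inner calmness at that point.

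\section{Some Calculus Rules}\label{sec:rules}

Finite unions preserve structure which arbitrary unions destroy. Our first rule is of this type.

\begin{corollary}
Let $M\colon\R^m\tto\R^n$ be closed, tame, and inner calm* in the nonuniform sense at $\yb$. If $T_{\gph M}(\yb,\xb)$ is a finite union of convex (convex polyhedral) cones for each $\xb\in M(\yb)$, then so is $T_{\dom M}(\yb)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $T_{\dom M}(\yb)$ is a finite union of projections of such cones.
\end{proof}

This does not follow from \eqref{eq:intro}. The mapping in Example~\ref{ex:ramsey}(ii) is inner calm*, and the tangent cones to its graph at the points $(0,\xb)$ consist of at most three rays. Yet the tangent cone to its domain is not a finite union of convex cones.

Next, we refine the rules for marginal functions from \cite[Theorem~5.1]{BM}. For a lower semicontinuous function $f\colon\R^n\times\R^m\to\overline\R$, set
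\[
\vartheta(y):=\inf_xf(x,y),\qquad S(y):=\operatorname*{argmin}_xf(x,y),\qquad M(y,\alpha):=\{x\mid f(x,y)\le\alpha\}.
\]
The subderivative $\mathrm d$ and the subdifferentials $\widehat\partial$, $\partial$ are defined through tangents and normals to the epigraph, as in \cite{BM}.

\begin{corollary}
Let $\vartheta(\yb)$ be finite and $S(\yb)\ne\varnothing$. Suppose that the functions $f(\cdot,y)$ are all quasiconvex or all belong to one definable family. If $M$ is inner calm* at $(\yb,\vartheta(\yb))$ in the nonuniform sense, then there is a finite set $F\subset S(\yb)$ such that
\begin{align*}
\mathrm d\vartheta(\yb)(v)&=\min_{\xb\in F}\ \inf_{u\in\R^n}\mathrm df(\xb,\yb)(u,v)\qquad\forall v\in\R^m,\\
\widehat\partial\vartheta(\yb)&=\bigcap_{\xb\in F}\{y^*\mid(0,y^*)\in\widehat\partial f(\xb,\yb)\},\\
\partial\vartheta(\yb)&\subset\bigcup_{\xb\in F}\{y^*\mid(0,y^*)\in\partial f(\xb,\yb)\}.
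\end{align*}
\end{corollary}

\begin{proof}
The mapping $M$ is tame, its graph is the closed set $\epi f$ up to a permutation of the variables, and $M(\yb,\vartheta(\yb))=S(\yb)$. By \eqref{eq:finite}, the nonempty values of $M$ near $(\yb,\vartheta(\yb))$ meet a fixed ball, so $\dom M$ is locally closed there. Since $\dom M$ lies between the strict epigraph and the epigraph of $\vartheta$, it coincides locally with $\epi\vartheta$. The formulas now follow from $\mathbf T$, $\widehat{\mathbf N}$, and $\mathbf N$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For tame mappings, inner calmness* reduces to the estimate \eqref{eq:finite} at finitely many points, and these points carry the whole inner pattern. The reduction does not extend to fuzzy inner calmness*. Indeed, the semialgebraic mapping on $\R^2$ given by $M(y):=\{y/\norm y\}$ for $y\ne0$ and $M(0):=\Sp$ has the fuzzy property. Since $\dom DM(0,\xb)=\R_+\xb$, its tangent rule needs every point of $M(0)$. Our proof of Theorem~\ref{thm:finite} is not constructive, and it gives no bound on the number of base points. Such bounds for concrete constraint systems would be of interest.

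\end{document}
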